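# MinReg Revisited: A One-Comparison Proof of the Guarantee for α-Modular Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The MinReg algorithm of Pe'er, Tanay and Regev greedily selects a small set of regulators to explain gene expression data. Its main theorem says that when the score is monotone and α-modular, the selected set is within a factor α+1 of the optimum. We prove this theorem by comparing just two steps: the worst step of the algorithm, and the best step taken when the optimal regulators are added afterwards. The proof uses one instance each of monotonicity, α-modularity and the greedy rule. It needs no induction, no recurrence, and no matching between the two solutions. We also make explicit a normalization that the original statement requires, and compare our argument with the shortest earlier proof we know.

**Keywords:** greedy algorithms, α-modularity, approximation algorithms, structure learning, gene networks

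## 1. Introduction

Bayesian networks are a standard tool for inferring gene regulation from expression data (Friedman et al., 2000). Such data cover many genes and few samples, so the family of networks has to be restricted. Pe'er et al. (2006) allow only $k$ genes to act as regulators, and their MinReg algorithm picks these genes one at a time.

How much can be lost by picking regulators one at a time? The danger is that a regulator looks weak alone and becomes valuable in company. The condition of *α-modularity*, which goes back to Lehmann et al. (2001), limits this increase in value to a factor α. Theorem 3.1 of Pe'er et al. (2006) shows that MinReg then loses at most a factor α+1.

We know three routes to this theorem. The original is an induction over residual optimization problems. A second tracks the gap to the optimum through a recurrence (Nemhauser et al., 1978; Das and Kempe, 2011), and gives a sharper constant. The third and shortest matches each optimal element with its own greedy step and sums over the pairs (Gatmiry and Gomez-Rodriguez, 2018, extending a result of Fisher et al., 1978). All three apply the hypothesis round after round.

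In this paper we show that one application is enough. We keep the outline of Gatmiry and Gomez-Rodriguez, but replace their matching by a single pair of extreme steps. The ingredients are classical. Bounding the remaining gap by $k$ times a greedy gain is due to Nemhauser et al. (1978). Comparing a leftover element with the average greedy gain appears in the "β-nice" algorithms of Mirrokni and Zadimoghaddam (2015). For α = 1 we regard the resulting argument as folklore. Our contribution is the form that works for every α with a single comparison.

## 2. Regulation Model

There are $n$ genes $X_1,\dots,X_n$ and a finite set $\mathcal C$ of candidate regulators. Each gene may have at most $d$ parents, where $d$ is a constant. A local score $Score(X_i;\mathbf P)$, computable in polynomial time, measures how well the parent set $\mathbf P$ explains $X_i$.

### 2.1 Optimization Problem

**Definition 1** The *utility* of a set $\mathbf R\subseteq\mathcal C$ is
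$$F(\mathbf R)=\sum_{i=1}^n\ \max_{\mathbf P\subseteq \mathbf R,\ |\mathbf P|\le d} Score(X_i;\mathbf P).$$
Given $1\le k\le|\mathcal C|$, the *Best Regulator Set* problem asks for a set of at most $k$ candidates with the largest utility. We write $\mathrm{OPT}_k$ for such a set. ∎

This formula for $F$ matters only for the running time. The approximation bound holds for any real-valued set function satisfying the hypotheses below.

## 3. MinReg Learning Algorithm

**Definition 2** The *marginal utility*, or *gain*, of adding $\mathbf A$ to $\mathbf R$ is
$$F(\mathbf A\mid\mathbf R)=F(\mathbf A\cup\mathbf R)-F(\mathbf R).$$
For a single candidate $z$ we write $F(z\mid\mathbf R)$. This is zero when $z\in\mathbf R$. ∎

MinReg starts from the empty set and takes $k$ steps. Each step adds to the current set $\mathbf R$ a candidate $c\in\mathcal C$ maximizing $F(c\mid\mathbf R)$, with ties broken arbitrarily. The output is denoted $\mathrm{MINREG}_k$.

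### 3.1 α-modularity and Performance Guarantees

**Definition 3** $F$ is *monotone increasing* if $F(\mathbf A)\le F(\mathbf B)$ whenever $\mathbf A\subseteq\mathbf B$. ∎

**Definition 4** (Lehmann et al., 2001; Pe'er et al., 2006) For $\alpha\ge1$, $F$ is *α-modular* if
$$F(\mathbf A\cup\{z\}\mid\mathbf R)\le F(\mathbf A\mid\mathbf R)+\alpha F(z\mid\mathbf R)$$
for all $\mathbf A,\mathbf R\subseteq\mathcal C$ and $z\in\mathcal C$. ∎

Take $\mathbf A$ to be a superset $\mathbf T$ of $\mathbf R$ and move $F(\mathbf T\mid\mathbf R)$ to the left. The definition then reads
$$F(z\mid\mathbf T)\le\alpha F(z\mid\mathbf R)\qquad\text{for }\mathbf R\subseteq\mathbf T. \tag{1}$$

**Theorem 3.1:** Let $F$ be monotone increasing and α-modular. MinReg runs in polynomial time, and
$$F(\mathrm{OPT}_k)-F(\emptyset)\le(\alpha+1)\big(F(\mathrm{MINREG}_k)-F(\emptyset)\big). \tag{2}$$
In particular, if $F(\emptyset)\ge0$, then
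$$F(\mathrm{OPT}_k)\le(\alpha+1)F(\mathrm{MINREG}_k). \tag{3}$$

Inequality (3) is the guarantee of Pe'er et al., who leave the necessary sign condition implicit (see Section 3.2). It holds because no step taken after the algorithm ends can gain more than α times the algorithm's worst step.

**Proof:** Let $\mathbf G=\mathrm{MINREG}_k$. Take $k$ extra steps from $\mathbf G$, adding one by one $k$ candidates that include all of $\mathrm{OPT}_k$. Let $F(z\mid\mathbf T)$ be the largest gain of an extra step, and $F(c\mid\mathbf R)$ the smallest gain of a greedy step. Then $\mathbf R\subseteq\mathbf G\subseteq\mathbf T$, and
$$F(\mathrm{OPT}_k)-F(\mathbf G)\ \le\ kF(z\mid\mathbf T)\ \le\ \alpha kF(z\mid\mathbf R)\ \le\ \alpha kF(c\mid\mathbf R)\ \le\ \alpha\big(F(\mathbf G)-F(\emptyset)\big). \tag{4}$$
The first inequality holds because $F$ is monotone and the $k$ extra steps lead from $\mathbf G$ to a superset of $\mathrm{OPT}_k$. The second is (1), and the third is the greedy choice of $c$. The last holds because the $k$ greedy steps lead from $\emptyset$ to $\mathbf G$. Rearranging gives (2), and also (3) when $F(\emptyset)\ge0$.

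As for time, MinReg evaluates $F$ on $O(k|\mathcal C|)$ sets of size at most $k$, and each evaluation takes at most $n(k+1)^d$ local scores. ∎

### 3.2 Scoring Function

The utility in Definition 1 is always monotone, since enlarging $\mathbf R$ enlarges the range of every maximum. Its α-modularity is an assumption about the data.

Inequality (3) is false without a sign condition. For any $\varepsilon>0$, the constant function $F=-\varepsilon$ is monotone and α-modular and violates it. The original proof also relies on $F(\emptyset)\ge0$: its inequality (8) is Definition 4 at $\mathbf R=\emptyset$, with a term $-\alpha F(\emptyset)$ dropped.

Bayesian scores are logarithms of probabilities, so they are typically negative. For them the appropriate statement is (2), which measures improvement over the network with no edges and needs no sign condition.

### 3.3 Stopping Criterion

In practice MinReg decides adaptively when to stop, so its output and a competing set may differ in size. Since our proof does not match the two sets, it applies directly. Suppose MinReg returns $\mathbf G$ after $t\ge1$ greedy steps. The smallest gain is then at most $(F(\mathbf G)-F(\emptyset))/t$. Only the last inequality of (4) changes, and for every $k$ we get
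$$F(\mathrm{OPT}_k)-F(\emptyset)\le\Big(1+\frac{\alpha k}{t}\Big)\big(F(\mathbf G)-F(\emptyset)\big).$$
Like the original theorem, this concerns exact greedy steps. It does not cover the heuristic score approximations in the MinReg implementation.

## 4. Comparison to Earlier Proofs

We compare the proofs by what they construct and by how many instances of α-modularity they use.

### 4.1 Structure of the Arguments

Pe'er et al. (2006) fix the first greedy choice, define a residual utility, observe that it inherits the hypotheses, and relate its optimum to the original optimum by induction. For α = 1, related arguments follow hybrid solutions that are part greedy and part optimal (Buchbinder et al., 2018; Kleinberg et al., 2022). These also maintain an inequality through every round.

The recurrence route first shows that an α-modular function has submodularity ratio at least $1/\alpha$. It deduces that each step multiplies the gap to the optimum by at most $1-1/(\alpha k)$, and iterates to obtain the factor $1/(1-e^{-1/\alpha})$ (Das and Kempe, 2011; Bian et al., 2017). The estimate $e^{1/\alpha}\ge1+1/\alpha$ then gives (2).

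The closest proof is that of Gatmiry and Gomez-Rodriguez (2018, Theorem 9), which covers all matroid constraints. For a fair comparison we remove everything that concerns matroids. Number the greedy choices $c_1,\dots,c_k$ and the optimal elements $z_1,\dots,z_k$. Put $\mathbf R_i=\{c_1,\dots,c_i\}$ and $\mathbf T_i=\mathbf G\cup\{z_1,\dots,z_i\}$. Matching $z_i$ with $c_i$ gives
$$F(\mathrm{OPT}_k)-F(\mathbf G)\le\sum_{i=1}^kF(z_i\mid\mathbf T_{i-1})\le\alpha\sum_{i=1}^kF(z_i\mid\mathbf R_{i-1})\le\alpha\sum_{i=1}^kF(c_i\mid\mathbf R_{i-1})=\alpha\big(F(\mathbf G)-F(\emptyset)\big).$$
This is already short, and our saving over it in printed length is small. Both proofs use the fact that gains add up along a chain of sets. The simplification is that (4) drops the matching and its indexed families, and replaces $k$ comparisons by one.

| Proof | Device | Instances of α-modularity |
|---|---|---|
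| Induction | residual utilities and their optima | $k-1$ |
| Recurrence | submodularity ratio, iteration, exponential estimate | order $k^2$ |
| Matching | $k$ pairs of steps, summed | $k$ |
| This paper | one pair of steps | $1$ |

### 4.2 The Importance of a Single Comparison

The difference is more than notational: (4) can remain valid when the instances needed by the other proofs are false. Let $\mathcal C=\{a,b,u,v\}$ and $k=2$, and consider the monotone function
$$F(\mathbf S)=\begin{cases}1+|\mathbf S|&\text{if }a\in\mathbf S,\\ 4&\text{if }a\notin\mathbf S\text{ and }u,v\in\mathbf S,\\ 0&\text{otherwise.}\end{cases}$$
The optimum is $\{u,v\}$. MinReg picks $a$ with gain 2, and may then pick $b$ with gain 1.

In its first round, each of the three earlier proofs bounds a positive gain of $u$ or $v$ by α times that element's gain over the empty set. The latter gain is zero, so this bound fails for every α. Our proof looks only at the worst greedy step, where $\mathbf R=\{a\}$. Over any set containing $a$, every new element gains exactly 1, so (4) holds with α = 1.

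## 5. Discussion and Conclusions

We have derived the full MinReg guarantee, for every $k$ and every $\alpha\ge1$, from one chain of four inequalities.

The key choice is which greedy step to examine. For submodular functions the greedy gains never increase, and one naturally examines the last step. For α > 1 they may increase, which Gatmiry and Gomez-Rodriguez (2018) point out as an obstacle to reusing the classical analysis. Bounding the last gain by α times each earlier gain would give only the factor $1+\alpha^2$. The smallest gain, however, is always at most the average, so α is paid only once.

The argument does not replace the earlier ones for their other purposes. The recurrence gives a better constant than α+1, and the matching extends to matroids, where $z$ may be unavailable at the worst step. In the Best Regulator Set problem every candidate is available at every step, so one comparison suffices.
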